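# A Sublinear Oracle Bound for Inverse Dominant Problems under Weighted $l_\infty$ Norm and a Tight Oracle Bound for Linear Fractional Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to a linear optimization oracle for $\mathcal X\subseteq\{0,1\}^p$ are needed to maximize $ax/bx$ over $\mathcal X$, where $bx>0$ on $\mathcal X$. The oracle accepts any real objective, randomization is allowed, and only calls are counted. For $b\ge0$ and arbitrary real data, we show that $O(p\log\log p/\log p)$ expected calls suffice, and that $\Omega(p/\log p)$ are necessary even for $b=(1,\dots,1)$. The same bounds hold for inverse dominant problems under weighted $l_\infty$ norm on $p$ elements. The procedure attaining the upper bound does not run in polynomial time. If $b$ may have even one negative entry, the complexity is $\Theta(p)$. For general ratios, the look-ahead Newton method is therefore within a factor $O(\log p)$ of the best oracle algorithm.

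**Key words:** dominant set, inverse problem, linear fractional combinatorial optimization, Newton's method, oracle complexity

## 1. Introduction

Since the work of Dinkelbach [4], ratios have usually been optimized by solving a sequence of linear problems. For *linear fractional combinatorial optimization* (LFCO) with $p$ binary variables, Megiddo [8] gave a strongly polynomial reduction that simulates the linear algorithm step by step. Radzik [10, 11] showed that Newton's method, which uses the linear algorithm as a black box, takes $O(p^2\log^2p)$ iterations. Wang, Yang and Zhang [15] lowered this to $O(p^2\log p)$. Dadush, Koh, Natura and Végh [3] obtained $O(p\log p)$ by adding a look-ahead step.

The same reduction underlies inverse optimization under weighted $l_\infty$ norm. Zhang and Liu [16] used it for dominant sets. In [15] it was applied to weakly dominant sets with bounded modifications, a model that covers many improvement problems. For unit costs, [15] notes a bound that is at most linear in the size of the ground set. Related Newton-type algorithms appear in [1].

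These results concern particular methods. We ask how many linear problems *any* method must solve. An algorithm knows all numerical data, but it learns about the feasible set only by submitting a real objective vector and receiving some maximizer. Computation between calls is free. Bisection among all conceivable ratios then takes $p+1$ calls. Lower bounds are known for scalar root finding with parametric queries over continuous sets [14], and for other nonlinear objectives in our oracle model [6]. Neither kind applies to LFCO.

We show that the answer depends on the signs in the denominator. With non-negative coefficients, $O(p\log\log p/\log p)$ expected calls suffice, and this is optimal up to the factor $\log\log p$. This case includes the model of [15], provided that its subproblem can be solved for weights of either sign. The result bounds calls, not running time. With one negative coefficient, $\Omega(p)$ calls may be necessary, so bisection is optimal up to a constant.

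Several tools are borrowed. The rank in Section 2 adapts Littlestone's mistake trees [7], and the sampling step follows Clarkson [2]. Splitting entropy among scales is familiar from fractal geometry; see Hochman [5]. Section 3 uses a chain of hidden information in the spirit of Nemirovski and Yudin [9], Stone's smoothing argument [13], and a variant of Servedio's critical index [12].

Section 2 proves the upper bounds and Section 3 the lower bounds. Logarithms have base 2, and $p$ is assumed large. We write $|I|$ for the length of an interval $I$, and $f\asymp g$ for $f=\Theta(g)$.

## 2. The Model and a Solution Procedure for Non-negative Denominators

An LFCO problem is
$$\mathcal L:\qquad \delta^*=\max\{ax/bx\mid x\in\mathcal X\},$$
where $\mathcal X\subseteq\{0,1\}^p$ and $bx>0$ on $\mathcal X$. For any vector $z$ with $bz>0$, call $bz$ its *slope* and $az/bz$ its *ratio*. Let $\mathcal C$ be the set of ratios of 0–1 vectors. We have $\delta^*>\delta$ exactly when $\max_{\mathcal X}(a-\delta b)x>0$. Hence bisection in $\mathcal C$ finds $\delta^*$ with $p$ calls, and one more call, just below $\delta^*$, gives an optimal solution.

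The inverse dominant problem of [15] has an $n$-element set $E=S\cup\bar S$, a family $\mathcal F\subseteq 2^E$ and a level $c$. It also has weights $w$, bounds $0\le\bar b\le w$ and costs $1/\mu(e)>0$. Put $d_w(F)=w(F\cap\bar S)-w(F\cap S)$.

**(IP)** Minimize $\max_e|w'(e)-w(e)|/\mu(e)$ subject to $|w'-w|\le\bar b$ and $\min_{F\in\mathcal F}d_{w'}(F)\le c$.

The optimal value $r^*$ is the least $r\ge0$ for which some $F\in\mathcal F$ satisfies
$$d_w(F)-c-\sum_{e\in F}\min\{r\mu(e),\bar b(e)\}\le0 .$$
As in [15], bisection among $0$ and the numbers $\bar b(e)/\mu(e)$ takes $O(\log n)$ calls. It either settles the problem or finds consecutive breakpoints $r^-<r^*\le r^+$. Between them the left-hand side has the form $-ax_F-r\,bx_F$, where $b\ge0$ and $x_F$ is the incidence vector of $F$ with a constant coordinate 1 appended. If $bx_F=0$, then $ax_F<0$. The largest ratio of the other sets is $-r^*$.

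For the rest of this section, therefore, let $b\ge0$. We allow $\mathcal X$ to contain additional vectors with $bx=0$ and $ax\le0$, which are disregarded in $\mathcal L$. They do not affect the test for $\delta^*>\delta$.

Order the coordinates so that $b(1)\le\dots\le b(p)$. For $b(k)>0$, let the *class* $\mathcal X_k$ consist of the $x\in\mathcal X$ whose last non-zero coordinate is $k$. With $B_k=b(k)$ and $\nu=1$,
$$B_k\le bx\le p^\nu B_k\qquad(x\in\mathcal X_k).\tag{1}$$
One call optimizes over $\mathcal X_k$ or shows that it is empty: give coordinate $k$ a large bonus and all later coordinates a large penalty. If $0<b(p)\le p^{\nu-1}b(1)$ for a fixed integer $\nu$, we may instead treat $\mathcal X$ as a single class, which satisfies (1) with $B_1=b(1)$. Constants may depend on $\nu$. Put $R=p^{1/10}$ and $m=\lfloor p^{2/3}\rfloor$.

**DEFINITION 2.1.** A *record* $(I,k,x,x')$ consists of a closed interval $I$ with endpoints in $\mathcal C$, a class index $k$, and vectors $x,x'\in\{0,1\}^p$ such that
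$$B_k\le bx'<bx\le p^\nu B_k,\qquad \gamma:=\frac{bx-bx'}{bx'}\le\frac1R .$$
Its *zone* is the set of points at distance at most $|I|/\gamma$ from $I$. A sequence of records is *admissible* if it uses at most $m$ class indices and, for all $i<j$,

- (a) $I_j\subseteq I_i$ and $B_{k_j}\le p^\nu B_{k_i}$;
- (b) the ratios of $x_j'$ and $x_j-x_j'$ lie in $I_i$;
- (c) if $k_i=k_j$, then $bx_j\le bx_i'$ and the ratio of $x_i-x_j$ lies in $I_h$ for every $h<i$.

The *rank* of an admissible sequence is the greatest depth of a complete binary tree, with a record at each non-root node, such that siblings have disjoint zones and every path from the root extends the sequence admissibly.

These notions do not depend on $\mathcal X$. There are finitely many records and none can repeat, so ranks are finite. Subsequences of admissible sequences are admissible, so appending a record never raises the rank.

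Consider the records that can be appended without lowering the rank. Their zones meet pairwise, since two disjoint zones would give a deeper tree. Being finitely many intervals, they have a common point, which we call a *probe*. Thus *appending a record whose zone misses the probe lowers the rank*.

The procedure maintains an interval $[\ell,u]\ni\delta^*$, a solution of ratio $\ell$, and a sequence of records. Initially $u=\max\mathcal C$, and $\ell$ comes from one call at a parameter below $\min\mathcal C$. A class is *live* if it contains a solution of ratio above $\ell$, which one call can test.

**A round on a live class $\mathcal X_k$:**

**Step 1.** Let $\pi$ be the point of $[\ell,u]$ nearest to a probe. Maximize $(a-\pi b)x$ over $\mathcal X_k$. Let $\delta_1$ be the larger of $\ell$ and the ratio of the maximizer.

**Step 2.** For $j=1,\dots,s$, where $s=10\nu+3$, let $y_j$ maximize $(a-\delta_jb)x$ over $\mathcal X_k$. Let $g_j$ be its slope and $\delta_{j+1}$ its ratio, and put $\Delta_j=\delta_{j+1}-\delta_j$. Then set $\ell=\delta_{s+1}$.

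**Step 3.** Put $u'=\min\{u,\delta_{s+1}+\Delta_s\}$ and maximize $(a-u'b)x$ over $\mathcal X$. If the maximum is positive, raise $\ell$ to the ratio of the maximizer and end the round as a *failure*.

**Step 4.** If $\Delta_s=0$ or $g_1>(1+1/R)g_s$, the round also fails. Otherwise lower $u$ to the largest element of $\mathcal C$ not exceeding $u'$, and append $([\ell,u],k,y_{s-1},y_s)$.

There are two phases, each starting with an empty sequence.

**Phase 1.** Choose $m$ classes uniformly at random, or all classes if there are fewer. In decreasing order of index, perform rounds on each of them while it is live.

**Phase 2.** Maximize $(a-\ell b)x$ over $\mathcal X$. If the maximum is zero, stop. Otherwise perform a round on the class of the maximizer, and repeat. If an $(m+1)$st class appears in this phase, finish by bisection instead.

The procedure stops only at an optimal solution. With a single class, Phase 1 is omitted.

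**LEMMA 2.1.** *The expected number of calls is $O(p^{0.8}+T_0)$, where $T_0$ is the rank of the empty sequence.*

*Proof.* Let $\bar\delta$ be the best ratio in $\mathcal X_k$. In a round, $\delta_1\le\delta_2\le\dots\le\bar\delta$, and $\Delta_j=0$ only if $\delta_j=\bar\delta$. In particular, $\ell$ strictly increases. The choice of $y_j$ gives
$$(ax/bx-\delta_j)\,bx\le\Delta_jg_j\qquad(x\in\mathcal X_k).\tag{2}$$
Taking $x=y_{j+1}$, we obtain
$$\Delta_{j+1}\le\Delta_j(g_j-g_{j+1})/g_{j+1}.\tag{3}$$

We first count failures. If $\Delta_s=0$, the class ceases to be live. Otherwise all $\Delta_j>0$ and $g_1>\dots>g_s$. Consider the largest slope of a member of $\mathcal X_k$ with ratio above $\ell$. Before the round it is at least $g_1$. By (2), it is below $g_s$ afterwards, and below $g_s/2$ if Step 3 fails. Every failure thus divides it by at least $1+1/R$. By (1), there are $O(mR\log p)=O(p^{0.8})$ failures.

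Next, the recorded sequences are admissible. The intervals are nested. The inequality in (a) holds in Phase 1 by the order of the classes. It holds in Phase 2 by (1), because the slope of a maximizer cannot increase with $\ell$. The first part of (c) follows from (2). If $x$ and $x'$ maximize over the same class at $\delta$ and $\delta'$, and $bx>bx'$, then the ratio of $x-x'$ lies in $[\delta,\delta']$. Since all the $\delta_j$ of a round lie in all previously recorded intervals, (b) and the rest of (c) follow.

Now consider a successful round. We have
$$0<\Delta_1\le\bar\delta-\delta_1\le p^\nu|\bar\delta-\pi| .$$
Indeed, if $\pi\le\bar\delta$, then $\delta_1\ge\pi$. If $\pi>\bar\delta$, compare the maximizer in Step 1 with a solution of ratio $\bar\delta$ and use (1).

The new interval $I$ contains $\bar\delta$, and $|I|\le\Delta_s\le\gamma\Delta_{s-1}$ by (3). Hence every point of the zone is within
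$$2\Delta_{s-1}\le2R^{2-s}\Delta_1<|\bar\delta-\pi|$$
of $\bar\delta$. The zone misses $\pi$, and so it misses the probe. Each phase therefore has at most $T_0$ successes.

Finally, order the classes by their best ratios. The sample misses the best $m$ with probability at most $e^{-m^2/p}$. Otherwise fewer than $m$ classes are live after Phase 1, and bisection is not needed. □

It remains to bound $T_0$. We shall show that, in a deep tree, a noisy copy of a vector recorded late on a path reveals many earlier turns of that path. The noise will be too strong for this to be possible.

Put $t=\lceil\log^6p\rceil$, $\Xi=\{1,\dots,t\}^p$ and $H=\log|\Xi|=O(p\log\log p)$.

Fix a tree as in Definition 2.1. At an inner node, let $I^+,I^-$ be the intervals of the children, $\delta^+,\delta^-$ their left endpoints, and $d=|\delta^+-\delta^-|>0$. Since the zones are disjoint,
$$|I^\pm|\le\gamma^\pm d.\tag{4}$$
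Given $y\in\mathbb Z^p$, $Q>0$ and $0<\omega\le1/64$, the *score* of the child $\pm$ is the number of $\xi'\in\Xi$ with
$$Q/2\le b(y-\xi')\le5Q,\qquad |(a-\delta^\pm b)(y-\xi')|\le6\omega Qd .$$
The *rule* $(y,Q,\omega)$ chooses the child with the larger score, with ties broken in a fixed way. A *$Q$-witness* for a child is a vector $z\in\{-1,0,1\}^p$ with slope in $[Q,4Q]$ and ratio in the child's interval.

For real $\delta$, put $f(\xi)=(a-\delta b)\xi$. Let $\sigma_0$ exceed all scales used below, and let $\tau$ be uniform in $[0,2^{\sigma_0})$. For each integer $\sigma\le\sigma_0$, partition $\Xi$ into *$\sigma$-cells* by the value of $\lfloor(f(\xi)+\tau)/2^\sigma\rfloor$. Let $n_\sigma(\xi)$ be the size of the cell of $\xi$. For $\sigma<\sigma_0$ define
$$e_\delta(\sigma)=\mathbb E\log\frac{n_{\sigma+1}(\xi)}{n_\sigma(\xi)}\ge0,$$
where $\xi$ is uniform in $\Xi$, and put $e_\delta(\sigma)=0$ for other $\sigma$. Write $e_\delta(W)$ for the sum over a set $W$. By telescoping,
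$$e_\delta(\mathbb Z)\le H.\tag{5}$$

**LEMMA 2.2.** *Let $z_1,\dots,z_N$ be $Q$-witnesses for the child $+$, with slopes at least $25\omega Q$ apart. Let $\varepsilon$ be the probability that the rule $(\xi+z_j,Q,\omega)$ chooses $-$, for uniform $\xi$ and $j$. Put $W=\{\sigma\mid\omega Qd/2<2^\sigma<32Qd\}$.*

*(i) If $\delta\in I^+$ and $|I^+|\le\omega d$, then $\varepsilon=O(e_\delta(W)/\log(1+N))$.*

*(ii) If $\delta\in I^-$, $N=1$, $\omega=1/64$ and $|I^\pm|\le\omega d$, then $\varepsilon=O(e_\delta(W))$.*

*Proof.* Write $W=\{\sigma,\dots,\sigma'-1\}$, so that $2^\sigma\le\omega Qd$ and $2^{\sigma'}\ge32Qd$. Split each $\sigma$-cell into *boxes* by the value of $b\xi$, using intervals of length $Q/2$ in (i) and $\omega Q/2$ in (ii). Let $y=\xi+z_j$.

Every $\xi'$ in the box of $\xi$ counts for $+$. The condition on $b(y-\xi')$ is immediate. In
$$(a-\delta^+b)(y-\xi')=(a-\delta^+b)z_j+f(\xi-\xi')+(\delta-\delta^+)b(\xi-\xi'),$$
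the three terms have absolute values at most $4\omega Qd$, $\omega Qd$ and $\omega Qd$.

Suppose that $\xi'$ counts for $-$. Then $|b(\xi-\xi')|\le4Q$, and
$$f(\xi-\xi')=(a-\delta^-b)(y-\xi')+(\delta^--\delta)b(y-\xi')-f(z_j).$$
In (i), the middle term has absolute value between $(1-\omega)Qd/2$ and $5(1+\omega)Qd$, and the others total at most $10\omega Qd$. In (ii), the last term has absolute value between $(1-2\omega)Qd$ and $4(1+2\omega)Qd$, and the others total at most $11\omega Qd$. In both cases,
$$Qd/4\le|f(\xi-\xi')|\le6Qd.\tag{6}$$
For fixed $\xi$, no $\xi'$ counts for $-$ under two witnesses $z,z'$ in (i). Otherwise $|(a-\delta^-b)(z-z')|\le12\omega Qd$, which gives $(1-\omega)|bz-bz'|\le20\omega Q$.

Fix a $\sigma$-cell $U$. Let $U'$ be the set of points outside $U$ whose $f$-value is within $6Qd$ of $f(U)$. For $\xi$ in a box $P\subseteq U$, each wrong choice requires $|P|$ points of $U'$ whose $b$-value is within $4Q$ of $b(P)$. Different witnesses require disjoint sets of points. Each point of $U'$ is this close to $O(1)$ boxes of $U$. So there are $O(|U'|)$ wrong pairs $(\xi,j)$ with $\xi\in U$, and the error probability on $U$ is
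$$O\Big(\min\Big\{1,\frac{|U'|}{N|U|}\Big\}\Big)=O\Big(\frac{\log(1+|U'|/|U|)}{\log(1+N)}\Big),$$
by concavity of the logarithm.

Given $\tau$ modulo $2^\sigma$, the interval defining $U$ has a uniformly random position inside the interval defining its $\sigma'$-cell. With probability at least $1/2$, that cell contains $U'$. Hence the mean of $\log(1+|U'|/|U|)$ is at most $2e_\delta(W)$. □

We also use a lemma of Goemans [15, Theorem 3.2]: if $b\ge0$, $z_1,\dots,z_q\in\{-1,0,1\}^p$ and $0<bz_{i+1}\le bz_i/2$ for all $i<q$, then $q=O(p\log p)$. Thus the positive numbers $bz$ meet only $O(p\log p)$ dyadic ranges $[2^i,2^{i+1})$.

**THEOREM 2.1.** $T_0=O(p\log\log p/\log p)$.

*Proof.* Suppose that there is a tree of depth $T=2\lceil C_1H/\log p\rceil$, where $C_1$ is a large constant. Put $M=T/(10\log^4p)$.

Let $\omega_\kappa=R^{-2^\kappa}$. A record has *type* $\kappa\in\{0,1,\dots\}$ if $\omega_\kappa^2<\gamma\le\omega_\kappa$. A node is *$Q$-safe* if, for either child and every $Q$-witness $z$ for it, the rule $(\xi+z,Q,1/64)$ chooses that child with probability at least $19/20$. A node has *level* $i$ if its children have depth $i$.

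A *plan* specifies $Q$, $\omega$ and the nodes at which the rule is applied. We require $Q$ to be a power of two with $Q\le bz\le4Q$ for some $z\in\{-1,0,1\}^p$. We allow two kinds of plans:

- $\omega=1/64$, with the $Q$-safe nodes of level at most $T/2$;
- $\omega=\omega_\kappa$ for the type $\kappa$ of some record, with all nodes in an interval of levels.

Each $\gamma$ is a quotient of two numbers $bz$. By Goemans' lemma there are therefore $p^{O(1)}$ plans.

*Claim.* For every leaf there are a plan and a $z\in\{-1,0,1\}^p$ such that the plan applies at $M$ or more nodes of the path to the leaf, and, for $y=\xi+z$, the expected fraction of wrong choices at these nodes is at most $1/20$.

We first derive a contradiction from the claim. Say that a pair (plan, $y$) *fits* a leaf if it makes at least $M$ choices on the path, of which at most a tenth are wrong. By Markov's inequality, every leaf is fitted by at least $t^p/2$ pairs with $y\in\{0,\dots,t+1\}^p$.

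Now fix a pair and follow a uniformly random path. Start with the number 1, and multiply it by $7/4$ at each right choice and by $1/4$ at each wrong one. The final value has mean 1, and it is at least $2^{M/2}$ at a fitted leaf. Hence
$$t^p/2\le p^{O(1)}(t+2)^p\,2^{-M/2}.$$
This gives $M=O(p/\log^6p)$, contrary to the definition of $M$.

To prove the claim, fix a path with records $(I_i,k_i,x_i,x_i')$ and a point $\delta\in I_T$. Let $d_i$ be the value of $d$ at level $i$. By (4),
$$d_{i+1}\le|I_i|\le\gamma_id_i.\tag{7}$$
Call the levels above $T/2$ *late* and the others *early*.

*Case 1: the late records have at least $\log^4p$ types.* Call an integer $s$ *heavy* if $e_\delta([s-6,s+6])$ exceeds a sufficiently small constant. By (5), there are $O(H)$ heavy integers. Put $s_i=\lfloor\log d_i\rfloor$; these are distinct by (7). By both parts of Lemma 2.2, the node at level $i$ is $Q$-safe unless $s_i+\log Q$ is heavy.

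Choose a set $J$ of $\Omega(\log^3p)$ late levels whose types differ pairwise by at least $3\log p$. For $j\in J$, round $bx_j'$ and $b(x_j-x_j')$ down to powers of two $Q_j$ and $Q_j'$. By (b), $x_j'$ is a $Q_j$-witness and $x_j-x_j'$ a $Q_j'$-witness for the correct child at every early level. The claim follows if, for one of these values of $Q$, at least $T/8$ early nodes on the path are $Q$-safe.

Suppose not. Then for each $j\in J$ there are at least $T/4$ pairs of heavy integers at distance $\lambda_j=\log(Q_j/Q_j')$. Since $|\lambda_j-\log(1/\gamma_j)|\le1$, the sorted $\lambda_j$ grow by factors exceeding $p^2$, which is more than the number of heavy integers.

Take the $\lambda_j$ in increasing order. At each stage, form clusters by linking heavy integers at distance at most $\lambda_j$. Two integers at distance $\lambda_j$ were in different clusters at the preceding stage, so the cluster of one of them at least doubles. Each integer belongs to at most two such pairs. Thus at least $T/8$ integers have their cluster doubled at every stage after the first. This can happen only $O(\log p)$ times to one integer. Hence $|J|=O(H\log p/T)=O(\log^2p)$, a contradiction.

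*Case 2: the late records have fewer than $\log^4p$ types.* Call a late level *supported* if at least $R$ subsequent records share its type and class. All but $O(p^{0.8})$ late levels are supported.

For a late level $i$, up to the last supported one, let $\kappa(i)$ be the least type of a supported level $j\ge i$. This function is non-decreasing. Call its intervals of constancy *epochs*; there are fewer than $\log^4p$ of them. An epoch with value $\kappa$ ends at a supported level of type $\kappa$.

Fix an epoch. Let $k$ be the class at its last level, and put $B=B_k$, $\omega=\omega_\kappa$ and $h=20\nu+4$. After the epoch come at least $R$ records of type $\kappa$ and class $k$. Their slopes $bx_j$ lie in $[B,p^\nu B]$, and by (c) they are more than $\omega^2B$ apart.

Divide this range into $\lceil\omega^{-1/2}\rceil$ equal parts, and continue recursively to depth $h$. Since $p^\nu\le\omega^{-10\nu}$, each final part contains at most one slope. Some part therefore has at least $R^{1/h}$ occupied subparts. Select a slope from every second one of them.

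If the selected slopes have diameter $D$, they are at least $\sqrt\omega D/2$ apart. At least half of them are at distance at least $D/2$ from the same extreme one. Let $Q\in(D/4,D/2]$ be a power of two. By (c), the corresponding differences $x_j-x_{j'}$, signed to have positive slope, are $Q$-witnesses for the correct child throughout the epoch. There are $p^{\Omega(1)}$ of them, and their slopes are at least $25\omega Q$ apart. Also $\omega^2B/4\le Q\le p^\nu B$.

A supported level $i$ of the epoch has $\gamma_i\le\omega$. By Lemma 2.2(i), its error probability is $O(e_\delta(W_i)/\log p)$, where every $\sigma\in W_i$ satisfies
$$\omega^3Bd_i/8<2^\sigma<32p^\nu Bd_i .$$
Let $i'>i$ be supported, possibly in another epoch, and suppose that $[i,i')$ contains at least $h$ supported levels. By (7), $d_{i'}\le\omega^hd_i$. By (a), the upper limit for $W_{i'}$ is then at most
$$32p^{2\nu}\omega^hBd_i\le32\omega^4Bd_i<\omega^3Bd_i/8 .$$
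So no integer lies in more than $h$ of the sets $W_i$.

By (5), the expected number of errors over all epochs is $O(H/\log p)+O(p^{0.8})$. This is at most $T/100$ when $C_1$ is large. Epochs of length at least $M$ cover at least $T/4$ levels. One of them therefore has expected error fraction at most $1/25$. Fixing its best witness proves the claim. □

Lemma 2.1, Theorem 2.1 and the reduction of (IP) give the main result of this section.

**THEOREM 2.2.** *Suppose that the oracle accepts arbitrary real objectives and that only calls are counted.*

*(i) Problem $\mathcal L$ with $b\ge0$ can be solved exactly with $O(p\log\log p/\log p)$ expected calls.*

*(ii) Problem (IP) can be solved exactly with $O(n\log\log n/\log n)$ expected calls.*

*(iii) If $b>0$ and $\max_i b(i)/\min_i b(i)$ is bounded by a fixed power of $p$, the bound in (i) is attained deterministically, using only objectives of the form $a-\delta b$.*

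## 3. Lower Bounds for All Oracle Algorithms

An algorithm may submit objectives unrelated to $a$ and $b$. We first construct $a$ and $b$ for which every objective behaves like a combination of the two.

For integers $A\ge2$ and $B\ge1$, we choose integers $a(i)\in[A,2A)$ and $b(i)\in[B,2B)$. Put
$$v_i=(a(i)/A,\ b(i)/B),\qquad Vx=\sum_ix(i)v_i,\qquad \bar v=\tfrac12\sum_iv_i .$$
Then $|v_i|<3$, and $Vx$ lies in the lattice $\Lambda=A^{-1}\mathbb Z\times B^{-1}\mathbb Z$. Let $\mathbb T=[-\pi A,\pi A]\times[-\pi B,\pi B]$.

**LEMMA 3.1.** *There is an absolute constant $\kappa>0$ such that, if $AB\le e^{\kappa p}$, some choice of $a,b$ satisfies*
$$\sum_{i\in I}\sin^2(\xi v_i/2)\ge\kappa p\min\{1,|\xi|^2\}\tag{8}$$
*for all $\xi\in\mathbb T$ and all sets $I$ of at least $(1-\kappa)p$ indices.*

*Proof.* Concavity of the sine on $[0,\pi/2]$ reduces the case $|\xi|<1$ to $|\xi|=1$, so let $|\xi|\ge1$. Choose all entries independently and uniformly.

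For $|\alpha|\le\pi$, the uniform distribution on $N\ge2$ consecutive integers has characteristic function of modulus
$$\Big|\frac{\sin(N\alpha/2)}{N\sin(\alpha/2)}\Big|\le1-\Omega(\min\{1,N^2\alpha^2\}).$$
Hence $\mathbb E\sin^2(\xi v_i/2)=\Omega(1)$ if $B\ge2$ or $|\xi_1|\ge|\xi_2|/4$. In the remaining case $|\xi_2|/2\le|\xi v_i|\le3\pi/2$, and the same bound holds.

The summands are $O(1)$-Lipschitz in $\xi$. Apply Hoeffding's inequality at the $O(AB)$ points of a sufficiently fine net. For small $\kappa$, with positive probability the full sum is $\Omega(p)$ for all $\xi$. Removing $\kappa p$ terms lowers it by at most $\kappa p$. □

Fix such $a,b$. Given $w\in\mathbb R^p$, let $\theta\in\mathbb R^2$ minimize $\sum_i|w(i)-\theta v_i|$. Call $r_i=w(i)-\theta v_i$ the *residual*, so that $wx=rx+\theta Vx$.

Let $I$ omit at most $\kappa p/6$ indices. By (8), $\sum_I(\lambda v_i)^2\ge4\kappa p|\lambda|^2$ and $\sum_I|\lambda v_i|\ge\kappa p|\lambda|$ for all $\lambda\in\mathbb R^2$. The minimality of $\theta$ and the triangle inequality give
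$$\sum_I|r_i+\lambda v_i|\ge\max\Big\{\sum_I|r_i|-\frac{\kappa p|\lambda|}2,\ \ \kappa p|\lambda|-\sum_I|r_i|\Big\}\ge\frac{\kappa p|\lambda|}4 .$$
So the Euclidean norm of $(r_i+\lambda v_i)_{i\in I}$ is $\Omega(\sqrt p\,|\lambda|)$. It differs from the norm of $(r_i)_{i\in I}$ by at most $3\sqrt p\,|\lambda|$. By homogeneity, there is an absolute $\kappa_1\in(0,1]$ with
$$\sum_I(sr_i+\xi v_i)^2\ge\kappa_1\Big(s^2\sum_Ir_i^2+p|\xi|^2\Big)\qquad(s\in\mathbb R,\ \xi\in\mathbb R^2).\tag{9}$$

From now on $AB\le e^{c_0p}$, where $c_0$ is a sufficiently small absolute constant.

**LEMMA 3.2.** *There is an absolute integer $K$ with the following property. Let $I$ be as above, and let $\rho>0$ satisfy $|r_i|\le\rho$ on $I$. Adjoin at most $p$ extra indices with $(r_i,v_i)=(\rho,0)$. On all these indices let $x(i)$ be independent bits with means in $[1/4,3/4]$, and put*
$$(Z,Y)=\sum x(i)(r_i,v_i),\qquad\sigma^2=\sum r_i^2 .$$
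*Let $y\in\Lambda$ with $|y-\mathbb EY|\le10$, and let $J$ be an interval of length $h$, where $K\rho\le h\le\sigma$. Then*
$$\Pr[Z\in J,\ Y=y]=O\big(h/(\sigma pAB)\big).$$
*A lower bound of the same order holds if $J\subseteq[\mathbb EZ-\sigma,\mathbb EZ+\sigma]$.*

*Proof.* Scale so that $\rho=1$. The extra indices preserve (9). The covariance form of $(Z,Y)$ is therefore $\asymp s^2\sigma^2+p|\xi|^2$. The centered characteristic function satisfies
$$|\chi(s,\xi)|\le\exp\Big(-\tfrac38\sum\sin^2\frac{sr_i+\xi v_i}2\Big).$$
Let $|s|\le s_0=\min\{0.1,\sqrt\kappa\}$. If $|\xi|\le1$, then (9) gives $|\chi|\le\exp(-\Omega(s^2\sigma^2+p|\xi|^2))$. For other $\xi\in\mathbb T$, (8) gives $|\chi|\le e^{-\Omega(p)}$.

Let $Z'$ be independent, with characteristic function $\max\{0,1-|s|/s_0\}$. On the event $Y=y$, the variable $Z+Z'$ has density
$$f(u)=\frac1{(2\pi)^3AB}\int_{-s_0}^{s_0}\!\int_{\mathbb T}\chi(s,\xi)\Big(1-\frac{|s|}{s_0}\Big)e^{-\mathrm is(u-\mathbb EZ)-\mathrm i\xi(y-\mathbb EY)}\,d\xi\,ds .$$
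The region $|\xi|>1$ contributes $e^{-\Omega(p)}=o(1/(\sigma pAB))$.

Elsewhere substitute $s=s'/\sigma$ and $\xi=\xi'/\sqrt p$. For bounded $(s',\xi')$, Taylor's formula shows that $\chi$ is within $O(1/\sigma+1/\sqrt p)$ of the Gaussian characteristic function with the same covariance. Both functions are dominated by $\exp(-\Omega(s'^2+|\xi'|^2))$. So $ABf(u)$ equals the Gaussian density at $(u-\mathbb EZ,y-\mathbb EY)$ up to $o(1/(\sigma p))$, uniformly as $\sigma,p\to\infty$. For large $K$ we get $f=O(1/(\sigma pAB))$ everywhere, and $f\asymp1/(\sigma pAB)$ within $\sigma$ of $\mathbb EZ$.

Finally, $\Pr[|Z'|>h/4]=O(1/K)$. Integrating $f$ over $J$, extended by $h/4$ on each side, gives the upper bound. By that bound, the integral of $f$ over the middle half of $J$ is at most
$$\Pr[Z\in J,\ Y=y]+O(1/K)\cdot h/(\sigma pAB).$$
This gives the lower bound when $K$ is large. □

Taking $w=0$ and $K^2$ extra fair bits, we obtain in particular
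$$\Pr[Y=y]\asymp1/(pAB).\tag{10}$$

**THEOREM 3.1.** *Let $x$ be uniform in $\{0,1\}^p$. Let $y,y'\in\Lambda$ be within $p/\log p$ of $\bar v$, with $|y-y'|\le10$. Then both are values of $Vx$. For the residual $r$ of any $w$, and any $\tau$,*
$$\Pr[rx>\tau\mid Vx=y]\le C_0\Pr[rx>\tau\mid Vx=y']+e^{-c_0p},$$
*where $C_0$ is an absolute constant.*

*Proof.* Order the coordinates so that $\rho_i=|r_i|$ is non-increasing. Put $z_i=x(i)-1/2$, and let $\mathcal E$ be the event $rx>\tau$. We choose a small constant $\beta_0\le\min\{1/K,1/4\}$, and then a small constant $\eta\le\kappa/6$. Let $m=\lfloor\eta p\rfloor$.

For $k\le m$, fix a prefix $x(1),\dots,x(k-1)$. Put
$$I=\{k,\dots,p\},\qquad\sigma_k^2=\sum_Ir_i^2,\qquad Z_k=\sum_Ir_iz_i .$$
Then $\mathcal E$ becomes $Z_k>u_k$, and $Vx=y$ becomes $\sum_Iz_iv_i=y_k$. Here $u_k$ and $y_k$ depend on the prefix, and $|y_k|\le2\eta p$.

Tilt the remaining bits by the factor $\exp(\sum_It_iz_i)$, where $t_i=\beta r_i+\gamma v_i$. The mean of $z_i$ becomes $\psi(t_i)=\frac12\tanh(t_i/2)$. If $\beta\ge0$, $\beta\rho_k\le\beta_0$ and $|\gamma|\le1/4$, then $|t_i|\le1$. In this range Lemma 3.2 applies and $\psi'\ge1/6$.

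The function $\gamma\mapsto\sum_I\ln\cosh(t_i/2)-\gamma y_k$ has Hessian eigenvalues $\Omega(p)$ on the disk $|\gamma|\le1/4$. Its gradient at $0$ is $O((\beta\rho_k+\eta)p)$. It therefore has an interior minimizer $\gamma(\beta)=O(\beta\rho_k+\eta)$, continuous in $\beta$. We always use this $\gamma$, so that $\sum_Iz_iv_i$ has tilted mean $y_k$.

With $\beta=0$, (10) gives
$$\Pr[Vx=y\mid\text{prefix}]\asymp\Pr[Vx=y'\mid\text{prefix}].\tag{11}$$
For the empty prefix, $|\gamma y_1|=o(p)$, so it also gives
$$\Pr[Vx=y']\asymp\Pr[Vx=y]\ge e^{-o(p)}/(AB).$$
It thus suffices to prove that
$$\Pr[\mathcal E,\ Vx=y]=O(\Pr[\mathcal E,\ Vx=y'])+e^{-\Omega(p)},\tag{12}$$
with constants independent of $c_0$.

If $\rho_m=0$, the first $m-1$ bits determine $\mathcal E$, and (11) gives (12). Assume $\rho_m>0$. Put $c_1=\kappa_1\beta_0/6$ and
$$\Gamma=\sum_{k\le m}(1-\rho_k/\rho_{k-1}),\qquad\rho_0=\infty .$$

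*Case 1: $\Gamma>c_1m/(16K^2)$.* The $\rho_k$ in one dyadic range contribute at most $1+\ln2$ to $\Gamma$, so $\Omega(p)$ ranges are occupied. We can therefore select $\Omega(p)$ of the $\rho_k$ that exceed $2p\rho_m$ and have successive ratios at least 4. The subset sums of the corresponding $r_k$ are more than $p\rho_m$ apart.

The first $m-1$ bits determine $\mathcal E$ unless $\sum_{i<m}r_ix(i)$ lies in a fixed interval of length $p\rho_m$. Conditioning on the unselected bits shows that this has probability $2^{-\Omega(p)}$. Summing (11) over the remaining prefixes gives (12).

*Case 2: $\Gamma\le c_1m/(16K^2)$.* Let $U(\beta)$ be the tilted mean of $Z_k$. Then $|U(0)|=O(\eta)\sum_I|r_i|$. Let $t_i^0$ denote $t_i$ at $\beta=0$. Since both tilts give the mean $y_k$, (9) yields
$$\beta\,(U(\beta)-U(0))=\sum_I(\psi(t_i)-\psi(t_i^0))(t_i-t_i^0)\ge\kappa_1\beta^2\sigma_k^2/6 .$$
Thus $U(\beta_0/\rho_k)\ge U(0)+c_1\sigma_k^2/\rho_k$. Call the prefix *settled* if
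$$u_k\le U(0)+c_1\sigma_k^2/\rho_k-2K^2\rho_k .$$
We claim that for a settled prefix,
$$\Pr[\mathcal E,\ Vx=y\mid\text{prefix}]\asymp\Pr[\mathcal E,\ Vx=y'\mid\text{prefix}].\tag{13}$$

If $\sigma_k<K\rho_k$, then $u_k\le U(0)-K^2\rho_k$. Use $\beta=0$ and adjoin $K^2$ extra fair bits, which change the centered sum by at most $K^2\rho_k/2$. Lemma 3.2, applied just above the mean, and (10) show that both events have tilted probability $\asymp1/(pAB)$. Their likelihood factors differ by at most $e^{10|\gamma|}$, which proves (13).

If $\sigma_k\ge K\rho_k$, take $\beta=0$ when $u_k\le U(0)$. Otherwise choose $\beta\le\beta_0/\rho_k$ with $U(\beta)=u_k$. Up to a common factor and bounded factors, the two sides of (13) are the tilted expectations of $e^{-\beta(Z_k-U(\beta))}$ restricted to the two events. Put $h=\min\{\sigma_k,1/\beta\}\ge K\rho_k$. Both expectations are $\asymp h/(\sigma_kpAB)$. For the lower bound, apply Lemma 3.2 to $(U(\beta),U(\beta)+h]$. For the upper bound, use (10) if $h=\sigma_k$, and otherwise sum a geometric series over consecutive intervals of length $h$. This proves (13).

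Sum (13) over the settled prefixes that have no shorter settled prefix. It remains to bound the probability that $\mathcal E$ occurs and no prefix is settled. In that event, for all $k\le m$,
$$Z_k>c_1\sigma_k^2/\rho_k-O(\eta)\sum_{i\ge k}|r_i|-2K^2\rho_k .$$
Multiply by $\alpha_k=1/\rho_k-1/\rho_{k-1}\ge0$ and add. Put $\zeta_i=r_i/\rho_{\min\{i,m\}}$. Since $\sum_{k\le j}\alpha_k=1/\rho_j$ and $\sum_{k\le j}\alpha_k/\rho_k\ge1/(2\rho_j^2)$, we obtain
$$\zeta z>\tfrac12c_1\|\zeta\|_2^2-O(\eta)\|\zeta\|_1-2K^2\Gamma .$$
Now $\|\zeta\|_2^2\ge m$, and hence $\|\zeta\|_1\le\sqrt{p/m}\,\|\zeta\|_2^2$. For small $\eta$ it follows that $\zeta z>c_1\|\zeta\|_2^2/4$. By Hoeffding's inequality, this has probability at most $e^{-c_1^2m/8}$. □

We now build the hard instances. Take a base $q\ge2$, a depth $N$, integers $a_0,b_0,\delta_0$, and positive integers $g_{-2N}<\dots<g_{2N}$ with $|g_{k\pm1}-g_k|\ge g_k/q$. Draw $s_1,\dots,s_N$ independently and uniformly from $\{1,\dots,q\}$, and put
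$$\delta_j=\delta_0+\sum_{i\le j}s_iq^{N-i}.$$
For $1\le j\le N$ and $|k|\le2N-j$, let
$$P_{j,k}=\{x\in\{0,1\}^p\mid ax-a_0=\delta_jg_k,\ \ bx-b_0=g_k\}.$$
*Layer* $j$ consists of $2^{N-j}$ independent samples, each obtained by choosing $k$ uniformly and then $x\in P_{j,k}$ uniformly. Let $\mathcal X$ be the union of the layers. The maximum of $(ax-a_0)/(bx-b_0)$ is $\delta_N$, attained only in layer $N$. The oracle breaks ties in favor of the lowest layer, and then the first sample.

We use two settings, with a small constant $c_2>0$.

**Signed instances.** Take $q=2$, $N=\lfloor c_2p\rfloor$, $g_k=2^{k+2N}$, $\delta_0=0$ and $A=B=2^{5N+1}$. Let $a_0=\lfloor\frac12\sum a(i)\rfloor$ and $b_0=\lfloor\frac12\sum b(i)\rfloor$. Appending a constant coordinate with coefficients $-a_0,-b_0$ gives a problem $\mathcal L$ whose denominator has one negative entry. Since $\delta_jg_k\le A$, all values $V(P_{j,k})$ are within 2 of $\bar v$.

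**Mean-weight instances.** Take $q=p$, $N=\lfloor c_2p/\log p\rfloor$, $g_k=\lfloor p/2\rfloor+k$ and $a_0=b_0=0$. Let $D=2p^N$, $A=p^3D$ and $B=1$, so that $b=(1,\dots,1)$. Let $\bar a$ be the mean of the $a(i)$. Choose an integer $\delta_0$ within $3pD$ of $\bar a$ such that no $a(i)$ lies in $(\delta_0,\delta_0+2D)$; one of $p+1$ disjoint intervals will do. Since $0<\delta_j-\delta_0<D$,
$$|\delta_jg_k-\bar ap/2|\le(4N+3)A,\qquad|\delta_lg_k-\delta_ig_{k\pm1}|\le3A .$$

In both settings, for small $c_2$, all $P_{j,k}$ are non-empty, Theorem 3.1 applies to each pair $P_{l,k},P_{i,k\pm1}$, and $2^Ne^{-c_0p}\le1$.

**LEMMA 3.3.** *Fix $w$ and the digits and samples of layers $1,\dots,j$. For $l>j$, the probability that a sample of layer $l$ has a larger $w$-value than every sample of layers $j+1,\dots,l-1$ is at most $C_2\,2^{-(l-j)/2}$, where $C_2\ge2$ is an absolute constant.*

*Proof.* We may assume $l\ge j+2$. Put $i=j+\lceil(l-j)/2\rceil$. There is an affine function $\varphi$, determined by $w$, such that on each $P_{h,k}$,
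$$wx=rx+g_k\varphi(\delta_h)+\text{const}.$$
Let $\epsilon=1$ if $\varphi(\delta_i)\ge0$, and $\epsilon=-1$ otherwise. Since $0<\delta_l-\delta_i\le2q^{N-i}$,
$$g_{k+\epsilon}\varphi(\delta_i)-g_k\varphi(\delta_l)\ge g_k\big(|\varphi(\delta_i)|/q-2|\varphi'|q^{N-i}\big).$$
This is non-negative unless $\varphi'\ne0$ and $\delta_i$ is at distance less than $2q^{N-i+1}$ from the root of $\varphi$. The number $\delta_i$ is uniform on $q^{i-j}$ values with spacing $q^{N-i}$. The exception therefore has probability at most $4q^{1-(i-j)}\le8\cdot2^{-(i-j)}$.

Fix digits for which the exception does not occur. Let $G_h(\tau)$ be the probability that a sample of layer $h$ has $wx>\tau$. Apply Theorem 3.1 to $P_{l,k}$ and $P_{i,k+\epsilon}$, and average over $k$. This gives
$$G_l(\tau)\le2C_0G_i(\tau)+e^{-c_0p}.$$
Take $\tau$ to be the best value in layer $i$. By symmetry, $\mathbb EG_i(\tau)\le2^{i-N}$. So layer $l$ beats layer $i$ with probability at most
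$$2^{N-l}\big(2C_02^{i-N}+e^{-c_0p}\big)=O(2^{-(l-i)}).\qquad\square$$

**THEOREM 3.2.** *Consider randomized algorithms that may submit arbitrary real objectives and that find the optimal value, or an optimal solution, with probability at least $2/3$. In the worst case, the expected number of calls is*

*(i) $\Omega(p)$ for $\mathcal L$, even if $b$ has only one negative entry;*

*(ii) $\Omega(p/\log p)$ for $\mathcal L$ with $b=(1,\dots,1)$;*

*(iii) $\Omega(n/\log n)$ for (IP), even with unit costs.*

*Proof.* First consider a deterministic algorithm on one of the two random instances. Add a final call with the parametric objective at the value it reports. If the algorithm is correct, this call returns the sample of layer $N$. Suppose that there are $T$ calls in all, and let $J_t$ be the highest layer among the first $t$ answers.

Fix $0=j_0<j_1\le\dots\le j_T=N$. Simulate the algorithm, answering call $t$ from layers $1,\dots,j_t$ only. If $J_t=j_t$ for all $t$, the simulation coincides with the true run.

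In the simulation, objective $t$ depends only on the layers up to $j_{t-1}$. If $j_t>j_{t-1}$, the tie rule forces the event of Lemma 3.3 with $j=j_{t-1}$ and $l=j_t$. That event depends only on the layers up to $j_t$. Successive conditioning bounds the probability of the sequence by $C_2^T2^{-N/2}$. Hence the algorithm succeeds with probability at most
$$\binom{N+T}{T}C_2^T\,2^{-N/2}.$$
This is at most $2^{-N/4}$ when $T/N$ is a sufficiently small constant.

Averaging over random choices extends the bound to randomized algorithms. Truncating at ten times the expected number of calls loses at most $1/10$ in success probability. This proves (i) and (ii).

For (iii), take a mean-weight instance with $p=n$, and let $\mathcal F$ be its family of supports. Put $\hat\delta=\delta_0+D$ and
$$S=\{e\mid a(e)>\hat\delta\},\quad w(e)=|\hat\delta-a(e)|,\quad\bar b(e)=D,\quad\mu(e)=1,\quad c=0 .$$
The choice of $\delta_0$ ensures $\bar b\le w$. With a budget $r\le D$, the least attainable value of $d_{w'}(F)$ is $(\hat\delta-r)|F|-a(F)$. So $r^*=\hat\delta-\delta_N\in(0,D)$, and solving (IP) determines $\delta_N$. □

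Bisection and Theorems 2.2 and 3.2 together give the final statement.

**THEOREM 3.3.** *With arbitrary real objectives and free computation between calls, the randomized oracle complexity of LFCO is $\Theta(p)$. For LFCO with $b\ge0$, and for (IP) on $p$ elements, it lies between $\Omega(p/\log p)$ and $O(p\log\log p/\log p)$.*

## 4. Conclusion

General LFCO requires a linear number of oracle calls, so no black-box method improves on the look-ahead Newton method [3] by more than a factor $O(\log p)$ in the worst case. Non-negative denominators, and with them inverse dominant problems under weighted $l_\infty$ norm, require asymptotically fewer calls: $p/(\log p)^{1-o(1)}$.

Two questions remain open. One is whether the factor $\log\log p$ is needed. The other is whether a sublinear number of calls can be achieved in polynomial time, since our probes are found by exhaustive search.
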